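\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Pplus}{\mathcal{P}_{+}}
\newcommand{\sm}{\mathfrak{m}}

\title{\bfseries Buying at Support before a Deadline:\\
Critical Horizons and Repeated Round Trips\\ under Multi-Skew Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a geometric multi-skew Brownian motion whose drift is below the discount
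rate, Maeda showed that a trader with one round trip and no deadline buys
exactly at the support levels on a finite concave hull. We extend this theorem
to any deadline, any finite number of round trips and price-dependent
coefficients. With or without transaction costs, purchases occur only at
supports. Without costs, each support has a positive critical horizon, and one
buys there if and only if the time left does not exceed it. The hull consists
of the supports whose critical horizon is infinite. Given the exit value, the
critical horizons are found by eliminating supports from a finite linear
Volterra system. With costs and unlimited trips the dependence on the horizon
is reversed. In the perpetual problem without costs, we also find the exact
$1/N$ asymptotics of the loss from allowing only $N$ trips.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $S$ be a price that receives local-time pushes at finitely many levels,
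and let $\Pplus$ be the set of \emph{supports}, where the push is upward.
Maeda~\cite{M1} considers the exit and entry problems
\[
v(x)=\sup_\tau\E_x\bigl[e^{-r\tau}S_\tau\bigr],\qquad
u(x)=\sup_\tau\E_x\bigl[e^{-r\tau}\bigl(v(S_\tau)-S_\tau\bigr)\bigr].
\]
Under a hypothesis on the form of $v$, the entry duality theorem
\cite[Thm.~3.3]{M1} says that the entry region is a non-empty subset of
$\Pplus$, selected by a concave hull. The December 2026 version of the
companion paper \cite[Thms.~3.1 and~5.2]{M2} removes the hypothesis and allows
transaction costs. Both theorems concern one round trip and an infinite
horizon. Repeated round trips are posed as an open problem in \cite[\S7]{M1}.

Here the trader may make $N$ round trips, all to be completed within a time
$T\le\infty$. Write $\Gamma_N(T)$ for the set of prices at which it is optimal
to buy at once. For finite $T$ concave majorants are no longer available.
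Moreover, the reward for buying and the value of waiting both grow with $T$,
so it is not evident that $\Gamma_N(T)$ is monotone in $T$. We prove that,
without costs,
\begin{equation}
\Gamma_N(T)=\{p\in\Pplus:\ T\le T_N(p)\}
\label{eq:main}
\end{equation}
for certain $T_N(p)\in(0,\infty]$. The entry rule is thus described by one
number per support. Close to the deadline the trader accepts every support. As
the horizon lengthens, supports drop out and never return, until only the hull
is left.

\paragraph{Results.}
The standing assumptions are \eqref{eq:ass}. They cover the model of
\cite{M1,M2} whenever it has a support.
\begin{enumerate}
\item \emph{Entry duality} (Theorem~\ref{thm:main}(a)). For all costs,
  horizons $T>0$ and finite $N$, we have
  $\Gamma_N(T)\subset\Gamma_{N+1}(T)\subset\Pplus$, and the hull formula holds
  at $T=\infty$. With costs, the inclusion in $\Pplus$ and the hull formula
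  also hold for unlimited trips. This confirms the inclusion conjectured in
  \cite[\S7(ii)]{M1}.
\item \emph{Critical horizons} (Theorem~\ref{thm:main}(b)). Without costs,
  \eqref{eq:main} holds with $0<T_1(p)\le T_2(p)\le\cdots$, and every
  $T_N(p)$ is infinite once $N$ is large enough.
\item \emph{Finite elimination} (Theorem~\ref{thm:volterra}). Without costs,
  the entry value is a sum of local-time potentials, with one continuous
  non-increasing density per support. The first zero of that density is
  $T_N(p)$. Given the exit value at the supports, linear Volterra equations
  determine the densities and the critical horizons uniquely.
\item \emph{Many round trips} (Theorem~\ref{thm:rate}). Without costs and for
  $T=\infty$, allowing only $N$ trips loses an amount asymptotic to a constant
  times $1/N$. The constant comes from one quadratic equation per support.
\item \emph{Reversal under costs} (Theorem~\ref{thm:main}(c)). With costs and
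  unlimited trips, the entry region grows with the horizon. With costs and a
  single trip it need not be monotone in either direction
  (Corollary~\ref{cor:sharp}).
\end{enumerate}

\paragraph{Related literature.}
The mechanism behind item~1, that the exit premium is subharmonic away from
the supports, is due to Maeda~\cite{M1}. So is the finite hull, which rests on
Dayanik and Karatzas~\cite{DK}. Perpetual stopping at skew points is studied
in \cite{AS,ZRLB}, and the arbitrage created by skew in \cite{Ros}.

In the time--price plane, \eqref{eq:main} is a union of segments. De
Angelis~\cite{DA} studies such \emph{stopping spikes} for time-homogeneous
pay-offs. For those pay-offs, monotonicity in the horizon is immediate, since
only the value of waiting changes. Our reward changes too, and
Lemma~\ref{lem:comp} supplies the missing comparison. Kitapbayev and
Leung~\cite{KL} treat finite-horizon entry and exit for a mean-reverting
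price, with separate deadlines. Theorem~\ref{thm:volterra} is an analogue of
the early-exercise-premium formula for American options \cite{PS}.

Reducing multiple stopping to iterated single stopping is standard \cite{CD},
and nested exercise regions are familiar for repeated rights of the same kind
\cite{CIJ}. For unlimited switching, the difference of the two values is known
to solve a double obstacle problem \cite{HJ,DZZ}. Lemma~\ref{lem:comp}(iii) is
an instance of that idea. Hamad\`ene and Jeanblanc~\cite{HJ} give an $O(1/N)$
bound for a cap on the number of switches when switching costs are constant.
Theorem~\ref{thm:rate} is an exact asymptotic for zero costs. We know of no
earlier versions of items 2--4.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the process and the trading problem.
Section~\ref{sec:duality} proves the main theorem, and
Section~\ref{sec:volterra} identifies the critical horizons.
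Section~\ref{sec:many} lets $N\to\infty$. Section~\ref{sec:special} treats one
and two supports, and Section~\ref{sec:disc} lists what remains open.

\section{Setting}
\label{sec:setting}

\subsection{The process}

Let $Z\subset(0,\infty)$ be finite, let $\beta_z\in(-1,1)\setminus\{0\}$ for
$z\in Z$, and let
\[
dS_t=\mu(S_t)S_t\,dt+\sigma(S_t)S_t\,dB_t+\sum_{z\in Z}\beta_z\,d\ell^z_t,
\qquad S_0=x>0,
\]
where $\ell^z$ is the symmetric local time of $S$ at $z$. Put
$\Pplus:=\{z:\beta_z>0\}$ and $g(x):=x$. Throughout,
\begin{equation}
\mu,\sigma\text{ are bounded and continuous},\quad \inf\sigma>0,\quad
r>0,\quad\sup\mu<r,\quad\Pplus\ne\emptyset .
\label{eq:ass}
\end{equation}
The equation has a weak solution, unique in law, which is a regular diffusion
on $(0,\infty)$ \cite{LG,ZRLB}. Both boundaries are natural. We use the
augmented filtration of $S$, and write $\tau_y$ and $\tau_+$ for the hitting
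times of $y$ and of $\Pplus$.

Set $\beta_z:=0$ for $z\notin Z$, and put
\[
\Lop f:=\tfrac12\sigma^2x^2f''+\mu xf',\qquad
\Delta_z(f):=(1+\beta_z)f'(z^+)-(1-\beta_z)f'(z^-).
\]
For $f$ continuous and piecewise $C^2$, the It\^o--Tanaka formula says that
\begin{equation}
e^{-rt}f(S_t)-\int_0^te^{-rs}(\Lop-r)f(S_s)\,ds
-\tfrac12\sum_z\Delta_z(f)\int_0^te^{-rs}\,d\ell^z_s
\label{eq:ito}
\end{equation}
is a local martingale. As in \cite{M1}, $f$ is \emph{$r$-harmonic} where
$(\Lop-r)f$ and all $\Delta_z(f)$ vanish.

\subsection{The fundamental pair and the local-time kernels}

We use the following standard facts about one-dimensional diffusions; see
\cite[Ch.~II]{BS}, \cite[\S4.11]{IM} and \cite[\S2]{ZRLB}.
\begin{enumerate}
\item[(S1)] The $r$-harmonic functions are spanned by a positive increasing
  $\psi_r$ and a positive decreasing $\varphi_r$. The ratio
  $F:=\psi_r/\varphi_r$ is an increasing bijection of $(0,\infty)$, and
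  $\E_x[e^{-r\tau_y}]=\min\{\psi_r(x)/\psi_r(y),\varphi_r(x)/\varphi_r(y)\}$.
  Also $\Prob_x(\tau_+>T)>0$ for $x\notin\Pplus$ and $T<\infty$.
\item[(S2)] The semigroup $P_tf(x):=e^{-rt}\E_x[f(S_t)]$ is strongly
  continuous on $C_0(0,\infty)$. For $t>0$ it has a positive, jointly
  continuous density $\varrho(t,x,y)=\varrho(t,y,x)$ with respect to the speed
  measure $\sm$, which here has no atoms.
\item[(S3)] The measure $d\ell^p$ is carried by $\{S=p\}$, and $\ell^p_t>0$
  for all $t>0$ under $\Prob_p$. For some $c_p>0$, the kernel
  $k(t,x,p):=c_p\varrho(t,x,p)$ satisfies
  \[
  G_p(T,x):=\E_x\int_0^Te^{-rt}\,d\ell^p_t=\int_0^Tk(t,x,p)\,dt\le G_p(T,p).
  \]
\end{enumerate}
Near $p$, the process in natural scale is a local martingale whose volatility
is bounded above and away from zero. Tanaka's formula and the
Burkholder--Davis--Gundy inequality therefore give
\begin{equation}
\liminf_{T\downarrow0}G_p(T,p)/\sqrt T>0 .
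\label{eq:sqrt}
\end{equation}
Applying \eqref{eq:ito} to $x\mapsto\E_x[e^{-r\tau_p}]$ shows that
$G_p(\infty,\cdot)$ is a constant multiple of this function. It is bounded and
$r$-harmonic off $p$, and $\Delta_p(G_p(\infty,\cdot))=-2$.

The discounted price decomposes as
\[
X_t:=e^{-rt}S_t=x+M_t+A^+_t-A^-_t,
\]
where $M$ is a local martingale and
\[
A^+_t:=\sum_{p\in\Pplus}\beta_p\int_0^te^{-rs}d\ell^p_s,\qquad
A^-_t:=\int_0^t\bigl(r-\mu(S_s)\bigr)X_s\,ds
+\sum_{z\in Z\setminus\Pplus}|\beta_z|\int_0^te^{-rs}d\ell^z_s .
\]
The process $A^-$ is strictly increasing, and $dA^-$ does not charge
$\{S\in\Pplus\}$. Put
\[
U(T,x):=\E_x[A^+_T]=\sum_{p\in\Pplus}\beta_pG_p(T,x).
\]
This function is bounded, is positive for $T>0$, and tends to $0$ uniformly in
$x$ as $T\downarrow0$.

\begin{lemma}[integrability]
\label{lem:int}
We have $X_t\to0$ almost surely. The variables $\sup_tX_t$, $A^\pm_\infty$ and
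$\sup_t|M_t|$ are integrable.
\end{lemma}

\begin{proof}
By \eqref{eq:ass} there is $\alpha>1$ with $(\Lop-r)x^\alpha\le0$. The
function
\[
f(x):=x^\alpha+\sum_{p\in\Pplus}\alpha\beta_pp^{\alpha-1}G_p(\infty,x)
\]
satisfies $(\Lop-r)f\le0$ and $\Delta_z(f)\le0$ for all $z$. So
$e^{-rt}f(S_t)$ is a non-negative supermartingale. Since
$X_t^\alpha\le e^{-r(\alpha-1)t}e^{-rt}f(S_t)$, we get $X_t\to0$ and
$\Prob_x(\sup X>y)\le f(x)y^{-\alpha}$. Thus $\sup X$ is integrable.
Localisation gives $\E_xA^-_\infty\le x+\E_xA^+_\infty=x+U(\infty,x)$, and the
claim for $M$ follows.
\end{proof}

\subsection{The trading problem}

The trader holds at most one share, buys at $a:=(1+\lambda)g+c$ and sells at
$b:=(1-\lambda')g$, where $\lambda,c\ge0$ and $0\le\lambda'<1$. The spread
$\kappa:=a-b$ either vanishes identically (\emph{no costs}) or is everywhere
positive (\emph{with costs}).

We count trades backwards. Let $g_j:=b$ for odd $j$ and $g_j:=-a$ for even
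$j$. For $T\in[0,\infty]$ put $w_0:=0$ and
\[
w_j(T,x):=\sup\E_x\sum_{i=1}^je^{-r\tau_i}g_i(S_{\tau_i}).
\]
The supremum is over stopping times $\tau_j\le\dots\le\tau_1$ with values in
$[0,T]\cup\{\infty\}$, and every discounted quantity is $0$ at time $\infty$.
The entry value, exit value, entry reward and entry region for $N$ round trips
are
\[
u_N:=w_{2N},\qquad v_N:=w_{2N-1},\qquad W_N:=v_N-a,\qquad
\Gamma_N(T):=\{u_N(T,\cdot)=W_N(T,\cdot)\}.
\]
For $N=1$, $T=\infty$, constant coefficients and no costs, these are the
objects of \cite{M1}.

We shall work with the gaps $d_j:=w_j-w_{j-1}-g_j$. Call $D_N:=d_{2N}$ the
\emph{buying gap}, $C_N:=d_{2N-1}$ the \emph{selling gap}, and
$m_N:=u_N-u_{N-1}$ the \emph{marginal value} of a trip. Then
$\Gamma_N(T)=\{D_N(T,\cdot)=0\}$ and
\begin{equation}
D_N+C_N=m_N+\kappa .
\label{eq:sum}
\end{equation}
Finally, for a stopping time $\rho\le T$, write
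\[
Q_\rho f(T,x):=\E_x\bigl[e^{-r\rho}f(T-\rho,S_\rho)\bigr],\qquad
\theta^T_j:=\inf\{t\le T:\ d_j(T-t,S_t)=0\}\wedge T .
\]

\begin{lemma}[dynamic programming]
\label{lem:dp}
Let $j\ge1$.
\begin{enumerate}
\item[(i)] We have $w_j\le w_{j+2}$, and for $T\le T'$,
  \[
  0\le w_j(T',x)-w_j(T,x)\le U(T',x)-U(T,x).
  \]
  Also $u_N(0,\cdot)=0$ and $v_N(0,\cdot)=b$. In particular $0\le u_N\le U$.
\item[(ii)] The function $w_j$ is continuous on $[0,\infty]\times(0,\infty)$,
  and
  \[
  w_j(T,x)=\sup_{\rho\le T}Q_\rho(w_{j-1}+g_j)^+(T,x).
  \]
  In particular $d_j\ge0$.
\item[(iii)] For every stopping time $\rho\le T$ we have
  $w_j(T,x)\ge Q_\rho w_j(T,x)$, with equality if $\rho\le\theta_j^T$. With
  $j$ trades left, it is optimal to trade when $d_j$ first vanishes, and not
  to trade if it never does.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity holds because trades may be left unused, and the values at
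$T=0$ follow from $a\ge b\ge0$. Take a strategy for the horizon $T'$. We may
assume that any share held is sold by $T'$, with $X_\infty=0$. Modify it by
selling at $T$ any share then held and cancelling all later trades. For each
holding period $[\tau,\tau']$, this loses at most
$(1-\lambda')(X_{\tau'\vee T}-X_{\tau\vee T})$. By Lemma~\ref{lem:int} the
mean of this loss is at most $\E_x[A^+_{\tau'\vee T}-A^+_{\tau\vee T}]$. The
periods do not overlap, so the total is at most $\E_x[A^+_{T'}-A^+_T]$.

(ii), (iii) We use induction on $j$. The gain process
$e^{-rt}(w_{j-1}+g_j)^+(T-t,S_t)$ is continuous, has an integrable supremum,
and tends to $0$ if $T=\infty$. By the general theory of optimal stopping
\cite[Ch.~I, \S2]{PS}, its value function $\tilde w_j$ makes
$e^{-rt}\tilde w_j(T-t,S_t)$ a uniformly integrable supermartingale, which is
a martingale until it first meets the gain. If $w_{j-1}+g_j<0$ at that time,
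the supermartingale is $0$ and stays $0$. So the martingale property lasts
until $\tilde w_j=w_{j-1}+g_j$, or until $T$.

Optional sampling at the successive trading times bounds the value of any
strategy by $\tilde w_j$, with equality for the strategy in (iii). Hence
$\tilde w_j=w_j$.

Continuity in $T$ follows from (i). For $0<\varepsilon\le T$, the
supermartingale inequality gives
\[
w_j(T,x)\ge\E_x\bigl[e^{-r\tau_y};\tau_y\le\varepsilon\bigr]\,
w_j(T-\varepsilon,y).
\]
By (S1), the expectation tends to $1$ when $x$ and $y$ tend to a common point.
Using this inequality in both directions gives joint continuity. At $T=0$ the
lower bound comes instead from $w_j(T,x)\ge w_j(0,x)$.
\end{proof}

\begin{remark}[unlimited trips]
\label{rem:infty}
Let $u_\infty,v_\infty$ be the increasing limits of $u_N,v_N$, and define
$W_\infty,D_\infty,C_\infty,\Gamma_\infty$ accordingly. Then \eqref{eq:sum}
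holds with $m_\infty=0$. The estimates above are uniform in $j$, so the limits
are continuous. The recursion in (ii) passes to the limit by monotone
convergence, and (iii) follows as before.

With costs, $D_\infty$ and $C_\infty$ have no common zero, so the trading
times in (iii) do not accumulate. Since $u_\infty$ is bounded and $r>0$, the
first $N$ trips of that strategy earn $u_\infty-o(1)$ as $N\to\infty$.
\end{remark}

\section{Entry duality and the critical horizons}
\label{sec:duality}

\begin{lemma}[comparison]
\label{lem:comp}
The gaps have the following properties.
\begin{enumerate}
\item[(i)] For all costs, $d_{j+2}\le d_j$. Consequently $m_N$ is
  non-increasing in $N$, and $m_N\le U/N$.
\item[(ii)] Without costs, every $d_j$, and hence every $m_N$, is
  non-decreasing in $T$.
\item[(iii)] For all costs, $D_\infty$ is non-increasing in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
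Let $\delta$ be a negative power of $2$ and put $P:=P_\delta$. Let $w^n_j$ be
the value when trading is allowed only at $0,\delta,\dots,n\delta$, and let
$d^n_j:=w^n_j-w^n_{j-1}-g_j$. Rounding trading times up to the grid and using
dominated convergence gives
\begin{equation}
w_j^{T/\delta}\uparrow w_j(T,\cdot)\quad\text{as }\delta\downarrow0,
\qquad T\text{ dyadic}.
\label{eq:grid}
\end{equation}
Since both limits are increasing, \eqref{eq:grid} commutes with $j\to\infty$
along either parity. By continuity in $T$, it suffices to prove the
monotonicity statements on the grid.

The Bellman equation is $w_j^{n+1}=\max\{Pw^n_j,\ g_j+w^{n+1}_{j-1}\}$. Two
simultaneous trades gain nothing, because
$g_j+g_{j-1}+Pw^n_{j-2}\le Pw^n_j$. Induction on $j$ therefore gives
\[
w_j^{n+1}=\max\{Pw^n_j,\ g_j+Pw^n_{j-1}\}.
\]
The first entry minus the second is $s^n_j:=Pd^n_j+Pg_j-g_j$. With
$s^\pm:=\max\{\pm s,0\}$, it follows that
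\begin{equation}
w_j^{n+1}=g_j+Pw^n_{j-1}+(s^n_j)^+=Pw^n_j+(s^n_j)^- .
\label{eq:two}
\end{equation}
Use the first form for $w_j^{n+1}$ and the second for $w^{n+1}_{j-1}$, with
$s^n_0:=0$. Subtracting, we obtain
\begin{equation}
d^{n+1}_j=(s^n_j)^+-(s^n_{j-1})^- .
\label{eq:rec}
\end{equation}
The right-hand side is non-decreasing in both $d^n_j$ and $d^n_{j-1}$. So the
whole sequence of gaps evolves by an order-preserving map that does not depend
on $n$. Initially $d^0_j=0$ for odd $j$ and $d^0_j=\kappa$ for even $j$.

(i) We have $d^0_{j+2}=d^0_j$ and $g_{j+2}=g_j$. Hence \eqref{eq:rec} gives
$d^n_{j+2}\le d^n_j$ by induction on $n$; for $j=1$ use
$(s^n_2)^-\ge0=(s^n_0)^-$. By \eqref{eq:sum}, $m_N$ is non-increasing in $N$,
so $Nm_N\le u_N\le U$.

(ii) Without costs, $d^0_j=0\le d^1_j$ for all $j$. Iterating the
order-preserving map gives $d^n_j\le d^{n+1}_j$.

(iii) Let $D^n$ be the limit of $d^n_j$ along even $j$. The limit along odd
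$j$ is $\kappa-D^n$. The corresponding limits of $s^n_j$ are
$s^n:=PD^n-Pa+a$ and $\kappa-s^n$. So \eqref{eq:rec} becomes
$D^{n+1}=\min\{(s^n)^+,\kappa\}$. This map also preserves order, and
$D^1\le\kappa=D^0$. Hence $D^{n+1}\le D^n$.
\end{proof}

\begin{lemma}[every trip has value]
\label{lem:strict}
Without costs, $u_\infty=U$. Moreover $u_N(T,x)<U(T,x)$ and $m_N(T,x)>0$ for
all finite $N$, all $T>0$ and all $x$.
\end{lemma}

\begin{proof}
Consider a strategy with finitely many trips, all completed by $T$, and let
$\mathcal H$ be the union of its holding periods. By Lemma~\ref{lem:int} it
earns $\E_x\int_{\mathcal H}(dA^+-dA^-)$.

Buy on hitting $\Pplus$, sell at distance $\varepsilon$ from $\Pplus$ or at
$T$, and repeat. As the number of trips tends to infinity, the holding periods
cover all visits to $\Pplus$ up to $T$. Hence
\[
u_\infty(T,x)\ge U(T,x)-\E_x\int_0^T
\mathbf 1_{\{\operatorname{dist}(S_t,\Pplus)\le\varepsilon\}}\,dA^-_t .
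\]
The last term tends to $0$ with $\varepsilon$, so $u_\infty=U$.

Suppose $u_N(T,x)=U(T,x)$. An optimal strategy then has
$\int_{\mathcal H}dA^-=0$ almost surely. Since $A^-$ is strictly increasing,
$\mathcal H$ is finite and the strategy earns $0$. This contradicts
$U(T,x)>0$.

Finally, if $m_N(T,x)=0$, then Lemma~\ref{lem:comp}(i) gives
$u_N(T,x)=u_\infty(T,x)$, which we have just excluded.
\end{proof}

Let $K_N$ be the least non-negative concave function on $(0,\infty)$ such that
\[
K_N(F(p))\ge W_N(\infty,p)/\varphi_r(p)\qquad(p\in\Pplus).
\]
Following \cite{M1}, the \emph{hull set} consists of the supports at which
equality holds.

\begin{theorem}[entry duality with a deadline]
\label{thm:main}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item[(a)] Let $N<\infty$ with or without costs, or let $N=\infty$ with costs.
  For every $T\in(0,\infty]$ we have $\Gamma_N(T)\subset\Pplus$, and these
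  sets are non-decreasing in $N$. Moreover
  \[
  u_N(\infty,\cdot)=\varphi_r\cdot K_N\circ F,
  \]
  and $\Gamma_N(\infty)$ is the hull set.
\item[(b)] Without costs, there are numbers
  $0<T_1(p)\le T_2(p)\le\dots\le\infty$, for $p\in\Pplus$, such that
  \[
  \Gamma_N(T)=\{p\in\Pplus:\ T\le T_N(p)\}
  \qquad(N<\infty,\ 0<T\le\infty).
  \]
  The supports with $T_N(p)=\infty$ form the hull set. This set is non-empty
  for every $N$, and equals $\Pplus$ for all sufficiently large $N$.
\item[(c)] With costs, there are numbers $T_*(p)\in(0,\infty]$ such that
  \[
  \Gamma_\infty(T)=\{p\in\Pplus:\ T\ge T_*(p)\}\qquad(0<T<\infty).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: no purchase away from the supports.} Let $T>0$ and
$x\notin\Pplus$. If $C_N(T,x)=0$, then $D_N(T,x)=m_N(T,x)+\kappa(x)$. This is
positive, by Lemma~\ref{lem:strict} when there are no costs.

If $C_N(T,x)>0$, let $\rho$ be the first time the selling gap vanishes,
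truncated at $\tau_+\wedge T\wedge1$. Then $\rho>0$ and $A^+_\rho=0$. By
Lemma~\ref{lem:dp}(iii), at the point $(T,x)$,
\[
D_N=u_N-v_N+a\ \ge\ Q_\rho D_N+a-Q_\rho a\ \ge\ \E_x[A^-_\rho]>0 .
\]
So $\Gamma_N(T)\subset\Pplus$. Monotonicity in $N$ is
Lemma~\ref{lem:comp}(i).

\emph{Step 2: the hull.} Write $u:=u_N(\infty,\cdot)$. Apply
Lemma~\ref{lem:dp}(iii) at the exit time of a compact interval. On that
interval, $u$ dominates the $r$-harmonic function with the same boundary
values. Hence $u/\varphi_r$ is a concave function of $F$. Since
$u\ge W_N(\infty,\cdot)^+$, we get $u\ge\varphi_r\cdot K_N\circ F$.

Conversely, let $l_0+l_1y$ be a supporting line of $K_N$. Then
$l_0\varphi_r+l_1\psi_r$ is non-negative, is $r$-harmonic, and dominates
$W_N(\infty,\cdot)$ on $\Pplus$. The optimal purchase takes place in $\Pplus$,
so optional sampling gives $u\le l_0\varphi_r+l_1\psi_r$. Taking the infimum
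over supporting lines completes the proof of (a).

\emph{Step 3: thresholds.} Without costs, $D_N(\cdot,p)$ is continuous and
non-decreasing on $[0,\infty]$, and it vanishes at $0$. Its zero set is
therefore an interval $[0,T_N(p)]$. By (a), $T_N(p)$ is non-decreasing in $N$
and is infinite exactly on the hull set. That set is non-empty, because
$u_N(\infty,\cdot)>0$ and so the optimal strategy must sometimes buy.

With costs, $D_\infty(\cdot,p)$ is continuous and non-increasing, and
$D_\infty(0,p)=\kappa(p)>0$. This proves (c).

\emph{Step 4: short horizons and many trips.} Assume no costs and fix
$p\in\Pplus$. Let $h$ be the $r$-harmonic function with
\[
h(p)=p,\qquad h'(p^+)=1-\beta_p,\qquad h'(p^-)=1+\beta_p .
\]
These data are consistent, since they give $\Delta_p(h)=0$. The function $g-h$
has slopes $\pm\beta_p$ at $p^\pm$. So there is a compact interval $I$, with
$p$ in its interior, such that $g-h>0$ on $I\setminus\{p\}$. Let
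$\varepsilon_p>0$ be the smaller of the values of $g-h$ at the ends of $I$. We
claim that
\begin{equation}
\sup_xU(T,x)\le N\varepsilon_p\quad\Longrightarrow\quad p\in\Gamma_N(T).
\label{eq:barrier}
\end{equation}

Start at $p$, and let $\rho$ be the minimum of $\theta^T_{2N}$ and the hitting
time of the ends of $I$. If $\rho=\theta^T_{2N}$, then $D_N(T-\rho,S_\rho)=0$.
Otherwise $S_\rho$ is an end of $I$. There \eqref{eq:sum} and
Lemma~\ref{lem:comp}(i) give $D_N\le m_N\le U/N\le\varepsilon_p$. In both
cases $v_N-u_N=g-D_N\ge h$ at time $\rho$. By Lemma~\ref{lem:dp}(iii),
\[
p-D_N(T,p)=(v_N-u_N)(T,p)\ge Q_\rho(v_N-u_N)(T,p)
\ge\E_p\bigl[e^{-r\rho}h(S_\rho)\bigr]=p .
\]
This proves \eqref{eq:barrier}. Since $U(T,\cdot)\to0$ uniformly as
$T\downarrow0$, we get $T_1(p)>0$. Since $U$ is bounded, we get
$T_N(p)=\infty$ for all $N\ge\varepsilon_p^{-1}\sup U$.
\end{proof}

\begin{remark}[no hypothesis on the exit region]
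The proof does not use the shape of the selling region or any regularity of
its boundary. The recursion \eqref{eq:rec} is not specific to skew diffusions
either. It holds for any time-homogeneous Markov chain with integrable
non-negative prices.
\end{remark}

\section{Finding the critical horizons: a finite elimination}
\label{sec:volterra}

In this section there are no costs and $N<\infty$ is fixed. For a family
$\eta=(\eta_p)_{p\in\Pplus}$ of bounded Borel functions on $(0,\infty)$, put
\[
V^\eta(T,x):=\sum_{p\in\Pplus}\int_0^Tk(T-t,x,p)\,\eta_p(t)\,dt,
\qquad 0\le T<\infty .
\]
This function is jointly continuous. Indeed, $k$ is continuous for positive
times, and by (S3) the part of the integral where $T-t$ is small is uniformly
small. For $\rho\le T$, the strong Markov property gives
\begin{equation}
V^\eta(T,x)=Q_\rho V^\eta(T,x)
+\sum_{p\in\Pplus}\E_x\int_0^\rho e^{-rt}\eta_p(T-t)\,d\ell^p_t .
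\label{eq:dynkin}
\end{equation}
We first need a strict form of Lemma~\ref{lem:comp}(ii).

\begin{lemma}[strict growth of the buying gap]
\label{lem:growth}
Fix $\varepsilon>0$ and write $\nabla f(T,x):=f(T+\varepsilon,x)-f(T,x)$ for
$0\le T<\infty$.
\begin{enumerate}
\item[(i)] If $\rho\le T\wedge\theta^{T+\varepsilon}_{2N-1}$ and
  $u_N(T,x)=Q_\rho u_N(T,x)$, then
  $\nabla D_N(T,x)\ge Q_\rho\nabla D_N(T,x)$.
\item[(ii)] $\nabla D_N(T,x)>0$ for all $x\notin\Pplus$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
$\nabla D_N(T,\cdot)=u_N(T+\varepsilon,\cdot)+v_N(T,\cdot)
-v_N(T+\varepsilon,\cdot)-u_N(T,\cdot)$.
The first two terms satisfy the inequality of Lemma~\ref{lem:dp}(iii) at
$\rho$, and the last two satisfy it with equality.

(ii) Both $\nabla m_N$ and $\nabla D_N$ are non-negative by
Lemma~\ref{lem:comp}(ii). By Theorem~\ref{thm:main}(a), equality holds in
Lemma~\ref{lem:dp}(iii) for $u_N$ and $u_{N-1}$ up to $\tau_+\wedge T$, at
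both horizons. Hence, by Lemma~\ref{lem:strict} and (S1),
\[
\nabla m_N(T,x)\ge\E_x\bigl[e^{-rT}m_N(\varepsilon,S_T);\ \tau_+>T\bigr]>0
\qquad(x\notin\Pplus).
\]
Now apply (i) with $\rho:=\tau_+\wedge T\wedge\theta^{T+\varepsilon}_{2N-1}$.
It suffices to show that $\nabla D_N(T-\rho,S_\rho)>0$ on $\{\tau_+>T\}$.

If $\rho=T$, this quantity is $D_N(\varepsilon,S_T)$, which is positive by
Theorem~\ref{thm:main}(a). If $\rho<T$, then
$C_N(T+\varepsilon-\rho,S_\rho)=0$, and so $C_N(T-\rho,S_\rho)=0$ by
Lemma~\ref{lem:comp}(ii). Then \eqref{eq:sum} gives $\nabla D_N=\nabla m_N>0$
at $(T-\rho,S_\rho)$.
\end{proof}

\begin{theorem}[value and critical horizons]
\label{thm:volterra}
Assume \eqref{eq:ass}, no costs and $N<\infty$.
\begin{enumerate}
\item[(a)] There are continuous non-increasing functions
  $\gamma_p:(0,\infty)\to[0,\beta_p]$ such that
  \[
  u_N(T,x)=\sum_{p\in\Pplus}\int_0^Tk(T-t,x,p)\,\gamma_p(t)\,dt
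  \qquad(T<\infty).
  \]
  Moreover $\gamma_p(T)>0$ if and only if $T<T_N(p)$.
\item[(b)] For each $p\in\Pplus$, let $t_p\in(0,\infty]$, and let $\eta_p$ be
  bounded and continuous on $(0,\infty)$, positive on $(0,t_p)$ and zero on
  $[t_p,\infty)$. Then
  \begin{equation}
  \sum_{q\in\Pplus}\int_0^Tk(T-t,p,q)\,\eta_q(t)\,dt=v_N(T,p)-p
  \qquad(p\in\Pplus,\ 0<T<t_p)
  \label{eq:volterra}
  \end{equation}
  holds if and only if $t_p=T_N(p)$ and $\eta_p=\gamma_p$ for every $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the representation.} Return to the grid of
Lemma~\ref{lem:comp}, and put
\[
f^n:=(s^n_{2N})^-=(Pg-g-Pd^n_{2N})^+ .
\]
By \eqref{eq:two}, $w^n_{2N}=\sum_{i=0}^{n-1}P_{i\delta}f^{n-1-i}$. Since
$0\le d^n_{2N}\le d^{n+1}_{2N}$ and $Pg-g\le U(\delta,\cdot)$, we have
\[
0\le f^{n+1}\le f^n\le U(\delta,\cdot).
\]
By symmetry of $\varrho$, the measure
\[
\pi^\delta_p(dy):=\frac{G_p(\delta,y)}{c_p\delta}\,\sm(dy)
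=\frac1\delta\int_0^\delta e^{-rt}\,\Prob_p(S_t\in dy)\,dt
\]
has mass at most $1$. It converges weakly to the unit mass at $p$ as
$\delta\downarrow0$. Define
\[
\gamma^\delta_p(t):=\beta_p\int
\frac{f^{\lfloor t/\delta\rfloor}(y)}{U(\delta,y)}\,\pi^\delta_p(dy).
\]
These functions are non-increasing, with values in $[0,\beta_p]$. By Helly's
theorem they converge pointwise, along a subsequence, to functions $\gamma_p$
with the same properties.

Let $\zeta$ be continuous with compact support, and let $T=n\delta$ be a fixed
dyadic number. By (S2), the functions $P_t\zeta$, $t\le T$, are uniformly
bounded and equicontinuous. Symmetry and the identity $U=\sum_p\beta_pG_p$
give
\begin{align*}
\int\zeta\,w^n_{2N}\,d\sm
&=\sum_{i=0}^{n-1}\sum_pc_p\beta_p\,\delta\int
P_{i\delta}\zeta\,\frac{f^{n-1-i}}{U(\delta,\cdot)}\,d\pi^\delta_p\\
&=\sum_pc_p\int_0^TP_t\zeta(p)\,\gamma^\delta_p(T-t)\,dt+o(1).
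\end{align*}
By \eqref{eq:grid}, the limit of this identity is
$\int\zeta\,u_N(T,\cdot)\,d\sm=\int\zeta\,V^\gamma(T,\cdot)\,d\sm$. Both $u_N$
and $V^\gamma$ are continuous, so they are equal.

\emph{Step 2: continuity of $\gamma_p$.} Suppose that
$\gamma_p(T^-)-\gamma_p(T^+)=J>0$ for some $T>0$. All the $\gamma_q$ are
non-increasing, so for $0<\varepsilon<T$,
\[
u_N(T+\varepsilon,p)-u_N(T,p)\le
\sum_q\beta_q\int_T^{T+\varepsilon}k(t,p,q)\,dt-J\,G_p(\varepsilon,p).
\]
The sum is $O(\varepsilon)$. By \eqref{eq:sqrt} the right-hand side is
negative for small $\varepsilon$, which contradicts Lemma~\ref{lem:dp}(i).

\emph{Step 3: $\gamma_p=0$ on $[T_N(p),\infty)$.} Let $T>T_N(p)$ and start at
$p$. Then $\rho:=\theta^T_{2N}$ is positive, and
$u_N(T,p)=Q_\rho u_N(T,p)$. By \eqref{eq:dynkin} and monotonicity,
\[
\gamma_p(T)\,\E_p\int_0^\rho e^{-rt}\,d\ell^p_t\le0 .
\]
So $\gamma_p(T)=0$ by (S3). Step~2 covers the endpoint $T=T_N(p)$.

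\emph{Step 4: $\gamma_p>0$ on $(0,T_N(p))$.} Suppose that $\gamma_p(T_0)=0$
for some $T_0<T_N(p)$, and choose $T_0<T<T+\varepsilon<T_N(p)$. Then
$\nabla D_N(T,p)=0$, and $C_N(T+\varepsilon,p)=m_N(T+\varepsilon,p)>0$. Choose
$t_0\in(0,T-T_0)$ and a compact interval $I$ around $p$, containing no other
support, such that $C_N>0$ on $[T+\varepsilon-t_0,T+\varepsilon]\times I$.

Start at $p$, and let $\rho$ be the minimum of $t_0$ and the hitting time of
the ends of $I$. Since $\gamma_p=0$ on $[T_0,\infty)$, \eqref{eq:dynkin} gives
$u_N(T,p)=Q_\rho u_N(T,p)$. Also $S_\rho\notin\Pplus$ almost surely, by (S2).
The two parts of Lemma~\ref{lem:growth} now give
\[
0=\nabla D_N(T,p)\ge Q_\rho\nabla D_N(T,p)>0,
\]
a contradiction. This proves (a). It also proves the ``if'' part of (b),
because $u_N(T,p)=v_N(T,p)-p$ for $T\le T_N(p)$.

\emph{Step 5: uniqueness.} Assume \eqref{eq:volterra}, and put
\[
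t^*:=\min\{t_p\wedge T_N(p):\ t_p\ne T_N(p)\}>0,
\qquad\min\emptyset:=\infty .
\]
Let $T<t^*$. If $T\le T_N(p)$, then $T\le t_p$, and so
$V^{\eta-\gamma}(T,p)=0$, using continuity at the endpoint. If $T>T_N(p)$,
then $t_p=T_N(p)$, and so $\eta_p(T)=\gamma_p(T)=0$.

Apply \eqref{eq:dynkin} to $\eta-\gamma$ with $\rho=\theta^T_{2N}$. Both terms
on the right vanish, so $V^{\eta-\gamma}(T,\cdot)=0$ for all $T<t^*$. Applying
\eqref{eq:dynkin} again, now with arbitrary $\rho\le T$, shows that
\[
\sum_p\int_0^te^{-rs}(\eta_p-\gamma_p)(T-s)\,d\ell^p_s,\qquad t\le T,
\]
is a martingale. It is continuous and of finite variation, so it is zero. The
measures $d\ell^p$ are mutually singular, so its expected total variation is
$\sum_p\int_0^Tk(T-t,x,p)\,|\eta_p-\gamma_p|(t)\,dt$. Since $k>0$, we get
$\eta=\gamma$ on $(0,t^*)$.

If $t^*$ were finite, continuity would give $\eta_p(t^*)=\gamma_p(t^*)$ for
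all $p$. But for a $p$ attaining the minimum, exactly one of these two numbers
is zero. Hence $t^*=\infty$.
\end{proof}

\begin{remark}[the elimination]
\label{rem:elim}
Part (b) replaces the hull construction when there is a deadline. Start with
all supports active and solve \eqref{eq:volterra} forward in $T$. When a
density reaches zero, keep it at zero and delete the equation of that support.
The argument of Step~5 shows that each of the resulting linear systems has only
one bounded continuous solution up to the next deletion. So the deletions occur
exactly at the critical horizons. There are at most $\#\Pplus-1$ of them, and
the supports that survive form the hull set. As in \cite{M1}, the only input
from the exit problem is its value at the supports.
\end{remark}

\section{Many round trips}
\label{sec:many}

In this section there are no costs and $T=\infty$, and we drop $T$ from the
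notation. Lemma~\ref{lem:strict} says that $u_N$ increases to
$U=\sum_p\beta_pG_p$ without reaching it. Put
\[
\nu_p:=\frac{\sigma(p)^2\,p}{4\,(r-\mu(p))} .
\]

\begin{theorem}[the loss from a cap on the number of trips]
\label{thm:rate}
Assume \eqref{eq:ass}, no costs and $T=\infty$. The system
\[
\nu_p\,\xi_p^2=\sum_{q\in\Pplus}G_q(p)\,\xi_q\qquad(p\in\Pplus)
\]
has exactly one solution with all $\xi_p>0$. As $N\to\infty$, uniformly in
$x$,
\[
u_N(x)=\sum_{p\in\Pplus}\Bigl(\beta_p-\frac{\xi_p}{N}\Bigr)G_p(x)+o(1/N).
\]
\end{theorem}

\begin{proof}
The continuous map $\xi\mapsto\bigl((\sum_qG_q(p)\xi_q/\nu_p)^{1/2}\bigr)_p$
sends the cube $[\varepsilon,1/\varepsilon]^{\Pplus}$ into itself for small
$\varepsilon$, so it has a fixed point. Fix any positive solution $\xi$.
Uniqueness will follow from the limit proved below.

\emph{Step 1: coefficients.} Letting $T\to\infty$ in
Theorem~\ref{thm:volterra}(a) gives $U-u_N=\sum_pe_{N,p}G_p$ with
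$e_{N,p}\ge0$.

Any function $f=\sum_qe_qG_q$ satisfies
\[
e_p=-\tfrac12\Delta_p(f),\qquad f(x)=\E_x\bigl[e^{-r\tau_+}f(S_{\tau_+})\bigr].
\]
So its values on $\Pplus$ determine its coefficients, and the matrix
$(G_q(p))_{p,q}$ has an inverse $\Lambda$. If $f\ge0$ on $\Pplus$ and
$f(p)=0$, then $f$ has a minimum at $p$, and so $e_p\le0$. Hence
$\Lambda_{pq}\le0$ for $q\ne p$. Since $u_N\to U$, we also have $e_{N,p}\to0$.

\emph{Step 2: the value of one more trip.} By Lemma~\ref{lem:dp}(ii),
\begin{equation}
C_{N+1}(p)=\sup_\tau\E_p\Bigl[\sum_qe_{N,q}\int_0^\tau e^{-rt}\,d\ell^q_t
-A^-_\tau\Bigr].
\label{eq:local}
\end{equation}
Fix $\vartheta>0$ with $\vartheta\ne1$, and put
\[
f(x):=\sum_q\vartheta\nu_q
\Bigl[\Bigl(e_{N,q}-\frac{|x-q|}{2\vartheta\nu_q}\Bigr)^{+}\Bigr]^2 .
\]
For large $N$, the intervals $I_q:=\{x:|x-q|<2\vartheta\nu_qe_{N,q}\}$ are
disjoint, and each stays away from the levels other than $q$. The function $f$
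vanishes outside them and is $C^1$ off $\Pplus$. Moreover
$\frac12\Delta_q(f)=-e_{N,q}$, and on $I_q\setminus\{q\}$,
\[
(\Lop-r)f(x)=\bigl(\vartheta^{-1}+o(1)\bigr)\bigl(r-\mu(x)\bigr)x
\]
uniformly as $N\to\infty$.

If $\vartheta>1$, then for large $N$ formula \eqref{eq:ito} and $f\ge0$ bound
the expectation in \eqref{eq:local} above by $f(p)=\vartheta\nu_pe_{N,p}^2$,
for every $\tau$. If $\vartheta<1$, taking $\tau$ to be the exit time of $I_p$
makes the expectation at least $f(p)$. By Theorem~\ref{thm:main}(b),
$D_{N+1}(p)=0$ for large $N$. Thus \eqref{eq:sum} gives
\begin{equation}
m_{N+1}(p)=C_{N+1}(p)=(1+o(1))\,\nu_pe_{N,p}^2 .
\label{eq:marg}
\end{equation}

\emph{Step 3: the recursion.} Suppress $N$ and put
\[
y_p:=\frac{(U-u_N)(p)}{\nu_p\xi_p^2}>0,\qquad z_p:=\frac{e_{N,p}}{\xi_p}\ge0 .
\]
Both tend to $0$. With a prime marking the index $N+1$, \eqref{eq:marg} reads
$y'_p=y_p-(1+o(1))z_p^2$.

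We have $z_p=\sum_qJ_{pq}y_q$ with $J_{pq}:=\Lambda_{pq}\nu_q\xi_q^2/\xi_p$.
The rows of this matrix sum to $1$ by the equation for $\xi$, and its
off-diagonal entries are non-positive. Let $J:=\max_pJ_{pp}$, and let
$\overline y$ and $\underline y$ be the largest and smallest $y_p$. Then
$\overline y-z_p\le J(\overline y-y_p)$ and
$z_p-\underline y\le J(y_p-\underline y)$. By convexity of the square,
\[
\overline y^{\,2}-2J\overline y\,(\overline y-y_p)\ \le\ z_p^2\ \le\
\underline y^2+2Jz_p\,(y_p-\underline y).
\]
Fix $\varepsilon\in(0,1)$. For large $N$ we have $2J\overline y\le1$ and
$4Jz_p\le1$, and therefore, for every $p$,
\[
\underline y-(1+\varepsilon)\underline y^2\ \le\ y'_p\ \le\
\overline y-(1-\varepsilon)\overline y^{\,2}.
\]
So at each step $1/\overline y$ increases by at least $1-\varepsilon$, and
$1/\underline y$ increases by at most $1+\varepsilon+o(1)$. It follows that
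$Ny_p\to1$ for every $p$. Hence $Nz_p\to1$, that is, $Ne_{N,p}\to\xi_p$.
\end{proof}

\section{One support and two supports}
\label{sec:special}

In this section the number of resistance levels is arbitrary.

\begin{corollary}[one support]
\label{cor:one}
Let $\Pplus=\{L\}$, allow any costs, and put
$T^\circ:=\inf\{T\ge0:v_1(T,L)\ge a(L)\}$, with $\inf\emptyset:=\infty$. For
all finite $N$ and $0<T<\infty$, the entry region $\Gamma_N(T)$ is $\{L\}$ if
$T\ge T^\circ$ and is empty otherwise. Moreover
\[
u_N(T,x)=\E_x\bigl[e^{-r\tau_L}\,W_N(T-\tau_L,L)^+;\ \tau_L\le T\bigr].
\]
The threshold does not depend on $N$, and it is $0$ exactly when there are no
costs.
\end{corollary}

\begin{proof}
Purchases occur only at $L$, and $W_N(\cdot,L)$ is non-decreasing. Hence
$u_N(T,L)=W_N(T,L)^+$. The formula follows from Lemma~\ref{lem:dp}(iii), and
$L\in\Gamma_N(T)$ if and only if $W_N(T,L)\ge0$.

If $T\ge T^\circ$, then $W_N(T,L)\ge W_1(T,L)\ge0$. If $T<T^\circ$, then $u_1$
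vanishes for all horizons up to $T$. Induction in Lemma~\ref{lem:dp}(ii) gives
$v_N=v_1$ and $u_N=0$ for those horizons, so $W_N(T,L)<0$. The last claim
follows from $W_1(0,L)=-\kappa(L)$ and continuity.
\end{proof}

\begin{corollary}[two supports]
\label{cor:two}
Let $\Pplus=\{L,H\}$ with $L<H$, assume no costs and $N<\infty$, and put
$R_N:=W_N(\infty,L)/W_N(\infty,H)$.
\begin{enumerate}
\item[(a)] If $R_N<\psi_r(L)/\psi_r(H)$, then $0<T_N(L)<\infty=T_N(H)$.
\item[(b)] If $R_N>\varphi_r(L)/\varphi_r(H)$, then $0<T_N(H)<\infty=T_N(L)$.
\item[(c)] Otherwise both supports are entry points for every horizon.
\end{enumerate}
\end{corollary}

\begin{proof}
For $p\in\Pplus$ and small $T>0$ we have
$W_N(\infty,p)\ge W_N(T,p)=u_N(T,p)>0$. The hull of two points of positive
height is computed as in \cite[Cor.~5.1]{M1}. It contains $L$ exactly when
$W_N/\psi_r$ is at least as large at $L$ as at $H$. It contains $H$ exactly
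when $W_N/\varphi_r$ is at least as large at $H$ as at $L$. Now apply
Theorem~\ref{thm:main}(b).
\end{proof}

Finite critical horizons do occur. Take constant coefficients, $Z=\{L,H\}$,
and $H/L$ large enough for the exit bands to be disjoint. Then
$W_1(\infty,z)=z\,w(\beta_z)$, where $w$ is the single-level premium and
$w(0^+)=0$ \cite[Rem.~5.2 and proof of Lemma~5.3]{M1}. As
$\beta_L\downarrow0$, the ratio $R_1$ tends to $0$, while
$\psi_r(L)/\psi_r(H)$ has a positive limit. So case (a) holds for $N=1$ and
small $\beta_L$.

The next result shows that Theorem~\ref{thm:main}(b) fails with costs, and
that Theorem~\ref{thm:main}(c) fails with a cap on the number of trips.

\begin{corollary}[costs and a cap together]
\label{cor:sharp}
In any configuration, let $p$ be a support with $T_1(p)<\infty$. Let
$\lambda=\lambda'=0$, and let $c>0$ be small enough. With one round trip, $p$
is then an entry point for some horizon, but not for any sufficiently short or
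sufficiently long horizon.
\end{corollary}

\begin{proof}
Mark the quantities with cost by a superscript $c$. We have $v_1^c=v_1$ and
$u_1-c\le u^c_1\le u_1$, so $D^c_1\ge D_1$. Hence $D^c_1(T,p)>0$ for
$T>T_1(p)$. The same holds for small $T$, because $D^c_1(0,p)=c$.

Fix $0<T_0<T_1(p)$. Suppose that, along a sequence $c\downarrow0$, the point
$p$ is not an entry point for any $T\le T_0$. Let $\rho$ be the minimum of
$T_0$ and the hitting time of $\Pplus\setminus\{p\}$. Then
$u^c_1(T_0,p)=Q_\rho u^c_1(T_0,p)$, and in the limit the same identity holds
for $u_1$. This contradicts \eqref{eq:dynkin}, since $\gamma_p(T_0)>0$.
\end{proof}

\section{Conclusion}
\label{sec:disc}

Neither a deadline nor repeated trading creates an entry point outside the
supports. Without costs, the hull of \cite{M1} is the last member of a
decreasing family of entry regions, indexed by the horizon and starting from
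the full set of supports. The horizons at which this family changes are the
first zeros of the densities in a finite Volterra system.

\paragraph{Open directions.}
\begin{enumerate}
\item[(i)] With costs, a finite cap on the trips and several supports, we have
  not determined the set of horizons at which a given support is used. In
  particular, we do not know whether it must be an interval.
\item[(ii)] Theorem~\ref{thm:volterra} takes $v_N$ at the supports as input.
  The finite-horizon selling boundaries remain to be described.
\item[(iii)] Theorem~\ref{thm:rate} is proved only for $T=\infty$.
\end{enumerate}

\section*{Declaration on the use of generative AI}
This paper was written by Claude, an AI system made by Anthropic. No statement
in it relies on numerical computation.

\begin{thebibliography}{99}

\bibitem{AS} L.~H.~R. Alvarez E. and P.~Salminen. Timing in the presence of
directional predictability: optimal stopping of skew Brownian motion.
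\emph{Math. Methods Oper. Res.} 86 (2017), 377--400.

\bibitem{BS} A.~N. Borodin and P.~Salminen. \emph{Handbook of Brownian Motion:
Facts and Formulae}, 2nd ed. Birkh\"auser, 2002.

\bibitem{CD} R.~Carmona and S.~Dayanik. Optimal multiple stopping of linear
diffusions. \emph{Math. Oper. Res.} 33 (2008), 446--460.

\bibitem{CIJ} S.~Christensen, A.~Irle and S.~J\"urgens. Optimal multiple
stopping with random waiting times. arXiv:1205.1966.

\bibitem{DZZ} M.~Dai, Q.~Zhang and Q.~J. Zhu. Trend following trading under a
regime switching model. \emph{SIAM J. Financial Math.} 1 (2010), 780--810.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for
one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107 (2003),
173--212.

\bibitem{DA} T.~De Angelis. Stopping spikes, continuation bays and other
features of optimal stopping with finite-time horizon. arXiv:2009.01276.

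\bibitem{HJ} S.~Hamad\`ene and M.~Jeanblanc. On the starting and stopping
problem: application in reversible investments. \emph{Math. Oper. Res.} 32
(2007), 182--192.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their
Sample Paths}. Springer, 1965.

\bibitem{KL} Y.~Kitapbayev and T.~Leung. Mean reversion trading with
sequential deadlines and transaction costs. arXiv:1707.03498.

\bibitem{LG} J.-F. Le Gall. One-dimensional stochastic differential equations
involving the local times of the unknown process. In \emph{Stochastic Analysis
and Applications}, Lecture Notes in Math. 1095, Springer, 1984, 51--82.

\bibitem{M1} J.~Maeda. Buying at support: the entry problem under multi-skew
Brownian motion. arXiv:2610.04990, October 2026.

\bibitem{M2} J.~Maeda. Optimal entry and exit with support and resistance
levels under multi-skew Brownian motion. arXiv:2609.35063, version of December
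2026.

\bibitem{PS} G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and
Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem{Ros} D.~Rossello. Arbitrage in skew Brownian motion models.
\emph{Insurance Math. Econom.} 50 (2012), 50--56.

\bibitem{ZRLB} M.~Zervos, N.~Rodosthenous, P.~C. Lon and T.~Bernhardt.
Discretionary stopping of stochastic differential equations with generalised
drift. arXiv:1903.03834.

\end{thebibliography}

\end{document}
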